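# Caching Prediction via Embedding Similarity at the Optimal Scale and Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prompt cache saves calls to a large language model (LLM) only if one can predict when two prompts admit the same response. Zhu, Zhu and Jiao (2024) model the probability of this event by embedding similarity. For a finite, bounded and correctly specified model, they prove an $O(N^{-1/4})$ prediction error from $N$ noisy labels. We remove all three assumptions and sharpen the rate. For any family whose fat-shattering dimension at a single scale $\gamma$ is at most $D$, we obtain, with probability $1-\delta$, error
$$2\,\mathrm{OPT}+\gamma+O\Big(\sqrt{(D+\log(1/\delta))/N}\Big),$$
where OPT is the error of the best model in the family. Neither the coefficient 2, nor the coefficient 1 of $\gamma$, nor the order of the last term can be improved in general. We also determine, up to one factor $\log(2\gamma/\epsilon)$, the sample size needed to come within $\epsilon\le\gamma$ of $2\,\mathrm{OPT}+\gamma$. Finally, we show that cross-entropy minimization can have error $\Omega(N^{-1/4})$ where our estimator has error $O(N^{-1/2})$.

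## 1 Introduction

LLM inference is expensive, and many prompts repeat earlier ones in different words. Semantic caches exploit this by returning a stored response when a new prompt is close to an old one in an embedding space (Bang, 2023). Their reliability depends on estimating the probability $P^\star$ that one response serves both prompts.

Zhu et al. (2024) fit $P^\star$ by a sigmoid of the cosine similarity, with embedding parameter $\theta\in\Theta$, temperature $\lambda\in\Lambda$ and offset $c\in\mathcal C$. Their main theorem assumes that these sets are finite, that $\lambda\ge L_\lambda$ and $|c|\le B_c$, and that $P^\star$ belongs to the model. It shows that, with probability $1-\delta$, the minimizer of the binary cross-entropy (BCE) loss has expected absolute error
$$O\left(\sqrt{L_\lambda^{-1}+B_c}\cdot\Big(\frac{\log(|\Theta||\Lambda||\mathcal C|/\delta)}{N}\Big)^{1/4}\right).$$
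They leave open whether the rate, or the training objective, can be improved.

For a finite and correctly specified model, the rate $N^{-1/2}$ follows from classical likelihood theory (Zhang, 2006), and we claim no credit for it. Embedding families, however, are infinite and misspecified, and they may fit arbitrary small perturbations of the labels. In this paper, we assume only that the family has bounded complexity at one resolution $\gamma$.

Our main result (Theorem 1) is that, for $\epsilon\le\gamma$,
$$O\left(\frac{D\log^2(2\gamma/\epsilon)+\log(1/\delta)}{\gamma\epsilon}\right)$$
labels suffice for error $2\,\mathrm{OPT}+\gamma+\epsilon$, with the distribution of prompt pairs unknown. This implies the logarithm-free bound in the abstract. It also identifies the limiting minimax error of every family exactly (Theorem 2). Section 3.3 gives lower bounds inside the embedding model, and Section 3.4 shows that the BCE objective cannot achieve these guarantees.

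### 1.1 Related works

**Estimation under misspecification.** Yatracos (1985) and Baraud (2021) obtain $N^{-1/2}$ rates in total variation under VC-type conditions, with approximation factors above 2. For finitely many known distributions the optimal factor is 2 (Chan et al., 2014; Bousquet et al., 2019). Kale et al. (2026) and Aamand et al. (2026) recently attained it with the optimal sample size, using multiplicative weights. One can apply their results to a net of our family, but this requires the distribution of prompt pairs, doubles the radius of the net, and loses a logarithm through the entropy bound of Mendelson and Vershynin (2003).

**Scale-sensitive learning.** The fat-shattering dimension is due to Kearns and Schapire (1994). Aggregation over empirical covers estimates regression functions and conditional densities, with extra logarithms and constant-factor losses in the scale (Rakhlin et al., 2017; Bilodeau et al., 2023). Guarantees at the exact scale are known for prediction from noiseless labels (Bartlett and Long, 1998) and for the excess loss against observed labels (Long, 2001; Aiyer et al., 2026). Alon et al. (2026) prove uniform convergence at the optimal rate and scale. These exact-scale results do not give our bound. Under label noise, the absolute loss targets the conditional median instead of $P^\star$, while uniform convergence of the squared loss yields only $O(\sqrt\gamma+(D/N)^{1/4})$.

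**Techniques.** Following Bousquet et al. (2019), we seek an estimate that is about as close to the best model as $P^\star$ is. The reduction to partially defined threshold functions comes from Bartlett and Long (1998) and Long (2001). Lemma 1 is a sample-based version of the approximate disambiguations of Alon et al. (2026), proved by the boosting and compression argument of Alon et al. (2021). Zou (2026) chains such disambiguations for classification. We also use defensive forecasting (Vovk et al., 2005) and quadratic offsets (Liang et al., 2015). The new ingredient is a family of tests, indexed by the distance from the current estimate, whose variance is paid for by a damped update (Lemma 2).

## 2 Preliminaries

Let $\mathcal Q$ be the countably infinite set of prompts and $\mathcal X=\mathcal Q\times\mathcal Q$. The ground truth is an arbitrary function $P^\star:\mathcal X\to[0,1]$. The dataset consists of $N$ i.i.d. examples $(x_i,p_i)$, where $x_i$ has an unknown distribution $\mu$, $p_i\in[0,1]$, and $\mathbb E[p_i\mid x_i]=P^\star(x_i)$.

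Our algorithm first replaces $p_i$ by $y_i\sim\mathrm{Bernoulli}(p_i)$. This preserves the conditional mean and makes the sample space countable, so no measurability issues arise.

**Definition 1 (Embedding family; Zhu et al., 2024).** Given embeddings $v_\theta:\mathcal Q\to\mathbb R^d\setminus\{0\}$, let
$$P_{\theta,\lambda,c}(q_1,q_2)=\sigma\big(\mathrm{sim}(v_\theta(q_1),v_\theta(q_2))/\lambda-c\big),$$
where $\sigma(t)=1/(1+e^{-t})$ and sim is the cosine similarity. For nonempty sets $\Theta$, $\Lambda\subseteq(0,\infty)$ and $\mathcal C\subseteq\mathbb R$, let $\mathcal F$ be the family of all these functions.

**Definition 2 (Fat-shattering dimension).** Points $x_1,\dots,x_n$ are $\gamma$-shattered by $\mathcal F$ if there are reals $r_1,\dots,r_n$ such that, for every $\xi\in\{\pm1\}^n$, some $f\in\mathcal F$ has $\xi_i(f(x_i)-r_i)\ge\gamma$ for all $i$. The supremum of such $n$ is $\mathrm{fat}_\gamma(\mathcal F)$. It is nonincreasing in $\gamma$. (Some authors call this scale $2\gamma$.)

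**Additional notations.** We write $\|f\|=\mathbb E_{x\sim\mu}|f(x)|$ and $\mathrm{OPT}=\inf_{f\in\mathcal F}\|f-P^\star\|$. An instance is *realizable* if $P^\star\in\mathcal F$. We put $\tau(t)=\max\{-1,\min\{t,1\}\}$ and $t_+=\max\{t,0\}$. Logarithms are natural. The constants $C,C_0,C_1,C_2$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 3 Algorithms and Theoretical Results

We describe the estimator in Section 3.1 and analyze it in Section 3.2. Lower bounds follow in Sections 3.3 and 3.4.

### 3.1 Algorithms for caching prediction

Let $D\ge\max\{1,\mathrm{fat}_\gamma(\mathcal F)\}$ be an integer. The algorithm repeatedly improves an estimate $m:\mathcal X\to[0,1]$.

> **Algorithm 1 (Multiscale defensive forecasting).**
>
> **Input:** the dataset, $\mathcal F$, $\gamma$, $D$, $\epsilon$, $\delta$.
>
> 1. Put $\epsilon_i=(21/20)^i\epsilon/500$, and let $I$ be the largest index with $\epsilon_I\le1$. Set $m\equiv1/2$.
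> 2. For $i=I,I-1,\dots,0$, use fresh examples to update $m\leftarrow\mathrm{Refine}\big(m,\ \max\{\gamma,\epsilon_i\},\ \epsilon_i,\ i+\log(6/\delta)\big)$.
>
> **Output:** $\hat P=m$.

The subroutine $\mathrm{Refine}(m,\gamma,\epsilon,\ell)$ takes $0<\epsilon\le\gamma\le1$ and $\ell\ge1$. In its description and in Lemmas 1–4, $\gamma$ and $\epsilon$ denote its own arguments. Put
$$s_k=2^{k+1}\gamma,\qquad \beta_k=2^{-3k/2}\frac{\epsilon}{2\gamma},\qquad \Gamma_0=D\log^2(2\gamma/\epsilon)+\ell .$$
Let $K\ge0$ be the least index with $s_K>1/2$. Then $s_K\le2$ and $2^K\le1/\gamma$.

**Step 1: candidate lists.** For $f\in\mathcal F$, define a partial function on $\mathcal X\times\mathbb R$ by
$$\pi_f(x,r)=\begin{cases}+1& f(x)-m(x)\ge r+\gamma,\\ -1& f(x)-m(x)\le r-\gamma,\\ \text{undefined}&\text{otherwise.}\end{cases}$$
A $\pm1$-valued function $H$ *conflicts* with $\pi_f$ at a point if $\pi_f$ is defined there and differs from $H$.

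For a finite set $R\subset\mathbb R$, the procedure $\mathrm{List}(R,\beta)$ of Appendix A.1 uses unlabeled pairs to build a finite list of functions $H:\mathcal X\times R\to\{\pm1\}$. Let $r_1,\dots,r_J$ be the midpoints of $J=\lceil8\gamma/\epsilon\rceil$ equal subintervals of $[-4\gamma,4\gamma]$. Define
$$\mathcal A=\Big\{\tfrac{4\gamma}{J}\textstyle\sum_{i=1}^JH(\cdot,r_i):\ H\in\mathrm{List}(\{r_1,\dots,r_J\},\beta_0)\Big\},$$
$$\mathcal H_k=\Big\{\tfrac12H(\cdot,\tfrac32s_k)+\tfrac12H(\cdot,-\tfrac32s_k):\ H\in\mathrm{List}(\{\pm\tfrac32s_k\},\beta_k)\Big\}\quad(0\le k<K),$$
and $\mathcal H_K=\{0\}$. A function in $\mathcal A$ guesses the value of $f-m$ where it is small. A function in $\mathcal H_k$ guesses its sign where it is of order $s_k$ or larger.

**Step 2: tests.** Take $a\in\mathcal A$ and $h_k\in\mathcal H_k$ for each $k$. For a pair $x$ and a forecast $u\in[0,1]$, write $z=u-m(x)$. Suppressing the argument $x$, set
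$$\phi_0=\begin{cases}h_0&h_0\ne0,\\ \tau((a-z)/\gamma)&h_0=0,\end{cases}\qquad
\phi_k=\begin{cases}h_k&h_k\neq0,\\ \tau(4h_{k-1}-z/s_k)&h_k=0\ne h_{k-1},\\ \phi_{k-1}&h_k=h_{k-1}=0.\end{cases}\tag{1}$$
Let $\psi_0=\phi_0$ and $\psi_k=\phi_k-\phi_{k-1}$ for $1\le k\le K$. Let $\mathcal T_k$ be the set of functions $\psi_k(x,u)$ obtained as $a,h_0,\dots,h_k$ vary. Each is continuous in $u$ and bounded by 2 in absolute value. Put $w_k=2^{-k-1}/|\mathcal T_k|$.

**Step 3: forecasts.** Take $n=\lceil C_2\Gamma_0/(\gamma\epsilon)\rceil$ fresh examples $(x_t,y_t)$, where $C_2$ is sufficiently large. Start with $W_0(k,\psi)=1$ for all $k$ and $\psi\in\mathcal T_k$. In round $t$, let
$$G_t(x,u)=\sum_{k=0}^K\sum_{\psi\in\mathcal T_k}w_ks_kW_{t-1}(k,\psi)\,\psi(x,u).$$
For every $x$, set $u_t(x)=1$ if $G_t(x,1)\ge0$. Failing that, set $u_t(x)=0$ if $G_t(x,0)\le0$. Otherwise let $u_t(x)$ be the least zero of $G_t(x,\cdot)$ in $[0,1]$, which exists by continuity. Then update
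$$W_t(k,\psi)=W_{t-1}(k,\psi)\Big(1+\frac{s_k}{8}\,\psi(x_t,u_t(x_t))\,(y_t-u_t(x_t))\Big).$$
The subroutine returns $m^+=\frac9{10}m+\frac1{10n}\sum_{t=1}^nu_t$.

### 3.2 Convergence guarantee at the optimal scale

**Theorem 1 (Convergence rate of Algorithm 1).** *Let $\mathcal F$ be an embedding family, or any nonempty family of functions $\mathcal X\to[0,1]$. Let $0<\epsilon\le\gamma\le1$, $\delta\in(0,1)$ and $D\ge\max\{1,\mathrm{fat}_\gamma(\mathcal F)\}$. If*
$$N\ge C\,\frac{D\log^2(2\gamma/\epsilon)+\log(1/\delta)}{\gamma\epsilon},\tag{2}$$
*then for every $\mu$ and $P^\star$, with probability at least $1-\delta$,*
$$\|\hat P-P^\star\|\le2\,\mathrm{OPT}+\gamma+\epsilon .$$
*Consequently, for every $N$, the inputs of Algorithm 1 can be chosen so that, with probability at least $1-\delta$,*
$$\|\hat P-P^\star\|\le2\,\mathrm{OPT}+\gamma+O\left(\sqrt{\frac{D+\log(1/\delta)}{N}}\right).\tag{3}$$

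The following corollary, proved in Appendix A.5, covers the setting of Zhu et al. and the extension to covering numbers that they mention.

**Corollary 1.** *If $\Theta$ is finite and $\Lambda,\mathcal C$ are arbitrary, then with probability at least $1-\delta$,*
$$\|\hat P-P^\star\|\le2\,\mathrm{OPT}+O\big(\sqrt{\log(2|\Theta|/\delta)/N}\big).$$
*For arbitrary $\Theta$, suppose that $\lambda\ge L_\lambda>0$ on $\Lambda$ and that the similarity functions have a sup-norm $\rho$-cover of size $M$. Then the bound is $2\,\mathrm{OPT}+\rho/(4L_\lambda)+O(\sqrt{\log(2M/\delta)/N})$.*

**Remark 1.** These guarantees are statistical. The output $\hat P$ need not belong to $\mathcal F$, and we make no claim of computational efficiency.

#### 3.2.1 Proof of Theorem 1

We first analyze one call to Refine with a fixed input $m$. The first lemma says that the lists are short and contain a good candidate.

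**Lemma 1.** *Let $\beta\in(0,1/2]$ and $\Gamma=D\log^2(1/\beta)+\ell$. The procedure $\mathrm{List}(R,\beta)$ uses $O(\Gamma/\beta)$ unlabeled pairs and returns a nonempty list of at most $e^{O(\Gamma)}$ functions. For each fixed $f\in\mathcal F$, with probability at least $1-\beta e^{-\ell}$, some member of the list conflicts with $\pi_f$ on a set of $\mu\otimes\mathrm{Unif}(R)$-measure at most $\beta$.*

The proof is in Appendix A.1. The next lemma is the core of the argument, and it is a deterministic inequality between numbers. Given $g\in[-1,1]$, call level $k$ *correct* if either $h_kg>s_k$, or $h_k=0$ and $|g|<2s_k$.

**Lemma 2.** *Let $g\in[-1,1]$, $z\in\mathbb R$, $|a|\le4\gamma$, and $h_0,\dots,h_K\in\{-1,0,1\}$ with $h_K=0$. Let $S$ be the largest $s_k$ over incorrect levels, with $S=0$ if there are none. Then*
$$|10g-z|-9|g|+\frac14\sum_{k=0}^Ks_k\psi_k^2\ \le\ \phi_K\cdot(g-z)+\gamma+2\cdot\mathbf 1_{\{|g|\le4\gamma\}}(|g-a|-\gamma)_++32S .$$

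The proof is in Appendix A.2. The quadratic sum on the left is exactly the price of controlling the label noise, as the next lemma shows. Write $\overline{\mathbb E}$ for the average over $t$ uniform in $\{1,\dots,n\}$ and an independent $x\sim\mu$, with $u=u_t(x)$ and the data held fixed.

**Lemma 3.** *Given the lists, with probability at least $1-e^{-\ell}$, every $k$ and every $\psi\in\mathcal T_k$ satisfy*
$$\overline{\mathbb E}[\psi\cdot(P^\star-u)]\le\frac{s_k}{4}\overline{\mathbb E}[\psi^2]+\frac{8(2\log(1/w_k)+\ell)}{ns_k}.$$

The proof is in Appendix A.3. In Appendix A.4 we combine the three lemmas into a contraction.

**Lemma 4.** *Refine uses $O(\Gamma_0/(\gamma\epsilon))$ examples. For each fixed $f\in\mathcal F$, with probability at least $1-3e^{-\ell}$,*
$$\|m^+-f\|\le\tfrac9{10}\|m-f\|+\tfrac1{10}\big(\|P^\star-f\|+\gamma+240\epsilon\big).$$

*Proof of Theorem 1.* Fix $f\in\mathcal F$ with $\|f-P^\star\|\le\mathrm{OPT}+\epsilon_0$. Call $i$ uses the scale $\gamma_i=\max\{\gamma,\epsilon_i\}$, for which $\mathrm{fat}_{\gamma_i}(\mathcal F)\le D$. Lemma 4 therefore applies to each call, conditionally on the earlier ones. The total failure probability is at most $\sum_{i\ge0}(\delta/2)e^{-i}\le\delta$.

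Let $\Delta(m)=\|m-f\|-\|P^\star-f\|-\gamma$, which is initially at most 1. Since $\gamma_i\le\gamma+\epsilon_i$, call $i$ gives $\Delta(m^+)\le0.9\,\Delta(m)+24.1\,\epsilon_i$. Also $0.9^{I+1}\le(20/21)^{I+1}<\epsilon_0$. Hence
$$\Delta(\hat P)\le0.9^{I+1}+24.1\,\epsilon_0\sum_{i\ge0}0.945^i\le440\,\epsilon_0 .$$
The triangle inequality gives
$$\|\hat P-P^\star\|\le2\,\mathrm{OPT}+\gamma+442\,\epsilon_0\le2\,\mathrm{OPT}+\gamma+\epsilon.$$

Since $\gamma_i\ge\gamma$ and $\gamma_i/\epsilon_i\le\gamma/\epsilon_0$, call $i$ uses
$$O\left(\Big(\frac{20}{21}\Big)^i\,\frac{D\log^2(2\gamma/\epsilon_0)+\log(6/\delta)+i}{\gamma\epsilon_0}\right)$$
examples. Summing over $i$ shows that (2) suffices.

For (3), take $\epsilon=\sqrt{2C(D+\log(1/\delta))/N}$. If $\epsilon>1$, any output satisfies the bound. Otherwise run the algorithm at scale $\max\{\gamma,\epsilon\}$. Condition (2) holds because $\log^2(2t)\le2t$ for $t\ge1$, and the error is at most $2\,\mathrm{OPT}+\gamma+2\epsilon$. ∎

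### 3.3 Lower bounds for arbitrary estimators

Let $\mathcal R_N(\mathcal F)$ be the minimax value of $\mathbb E\|\hat P-P^\star\|$ over realizable instances. Estimators may be randomized and may output any function $\mathcal X\to[0,1]$.

**Theorem 2 (The scale is exact for every family).** *For every nonempty $\mathcal F$,*
$$\lim_{N\to\infty}\mathcal R_N(\mathcal F)=\inf\{\gamma>0:\mathrm{fat}_\gamma(\mathcal F)<\infty\}.$$

This limit is positive for some embedding families, such as those of Appendix A.8. So the coefficient of $\gamma$ in Theorem 1 cannot be lowered.

**Theorem 3 (Sample size and approximation factor).**

*(a) Let $0<\epsilon\le\gamma\le10^{-6}$, let $D\ge1$ be an integer, and let $\delta\le1/8$. There is an embedding family with $\mathrm{fat}_\gamma(\mathcal F)\le D$ for which attaining error $\gamma+\epsilon$ with probability $1-\delta$ on all realizable instances requires*
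$$N=\Omega\left(\frac{D\log(2\gamma/\epsilon)+\log(1/\delta)}{\gamma\epsilon}\right).$$

*(b) For every $A\in[0,2)$ there are a two-element embedding family and $c_A>0$ such that, for every $N$, every estimator has $\mathbb E\|\hat P-P^\star\|\ge A\cdot\mathrm{OPT}+c_A$ on some instance.*

The proofs are in Appendices A.6 and A.7.

**Remark 2.** The sample size (2) is thus optimal up to constants when $\epsilon$ is proportional to $\gamma$. For $\epsilon\ll\gamma$, one factor $\log(2\gamma/\epsilon)$ remains between the two bounds, on the term containing $D$.

### 3.4 Lower bound for binary cross-entropy loss

**Theorem 4.** *For every $\gamma\in(0,1/16]$ there is an embedding family with $\mathrm{fat}_\gamma(\mathcal F)\le1$ and the following property. For every $N$ there is a realizable instance on which, with probability at least $2/5$, every minimizer of the empirical BCE loss has error at least $\sqrt\gamma/8$.*

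The proof is in Appendix A.8.

**Remark 3.** For $N\ge256$, take the family with $\gamma=N^{-1/2}$. The BCE minimizer then has error $\Omega(N^{-1/4})$ with constant probability, while (3) gives $O(N^{-1/2})$. A change of objective is therefore needed for Theorem 1.

## 4 Conclusions

We bounded the error of caching prediction by the fat-shattering dimension at a single scale, without realizability, boundedness or finiteness. The bound has the optimal approximation factor, the optimal scale and a logarithm-free $N^{-1/2}$ term. It remains open to close the logarithmic gap in Remark 2, and to attain these guarantees efficiently for practical encoders.

## A Missing Proofs

### A.1 Proof of Lemma 1

**A weak predictor.** Suppose the functions $\pi_f$ realize every sign pattern on a set of points $(x_i,r_i)$. The $x_i$ are then distinct, since $r\le r'$ rules out $\pi_f(x,r)=-1$ together with $\pi_f(x,r')=+1$. They are $\gamma$-shattered with witnesses $m(x_i)+r_i$. So the set has at most $D$ points.

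We use the following theorem of Haussler et al. (1994): if $V\subseteq\{\pm1\}^U$, with $U$ finite, has VC dimension at most $D$, then the graph joining members of $V$ that differ in one coordinate has an orientation with all out-degrees at most $D$.

For each finite $U\subset\mathcal X\times R$, fix such an orientation for the restrictions to $U$ of those $\pi_f$ that are defined on all of $U$. Given a multiset of labeled points and a test point, let $U$ be the set of all these points, and predict as follows.

- If exactly one vertex agrees with the labels, use that vertex.
- If two vertices agree, use the head of their edge.
- If none agrees, predict $+1$.

On a sequence labeled by some $\pi_f$, leave-one-out mistakes correspond to distinct out-edges of the true vertex, so there are at most $D$ of them. By exchangeability, training on $4D$ i.i.d. examples labeled by $\pi_f$ gives expected error at most $D/(4D+1)$. Hence every distribution on such examples has a multiset of $4D$ examples in its support whose predictor has error at most $1/4$.

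**The procedure.** Let $b=\log(1/\beta)\ge\log2$. Let $T=O(b)$ be the least odd integer with $(\sqrt3/2)^T\le\beta/4$. Draw $n'=\lceil C_0\Gamma/\beta\rceil$ independent points from $\nu=\mu\otimes\mathrm{Unif}(R)$, where $C_0$ is a large constant.

A *description* is a $T$-tuple of multisets of size $4D$ from $\{1,\dots,n'\}\times\{\pm1\}$. It specifies $T$ labeled training sets, and hence the majority vote of $T$ predictors. $\mathrm{List}(R,\beta)$ returns the votes of all descriptions.

There are $\binom{2n'+4D-1}{4D}^T\le(en'/D)^{4DT}$ descriptions. Since $\log(\Gamma/D)=\log b+\log(\Gamma/(Db))\le b+\Gamma/(Db)$, the logarithm of this number is at most
$$4DT\big(1+\log(2C_0)+2b+\Gamma/(Db)\big)\le C_1\Gamma\log C_0,$$
with $C_1$ independent of $C_0$.

**Some description fits the sample.** Give weight 1 to each sample point at which $\pi_f$ is defined. If there is no such point, no description has a conflict on the sample. Otherwise, in each of $T$ rounds, choose a weak predictor with weighted error at most $1/4$. Multiply the weights of its mistakes by $\sqrt3$ and the other weights by $1/\sqrt3$.

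Each round multiplies the total weight by at most $\sqrt3/2$. A point misclassified by the majority ends with weight at least 1. So this vote has at most $\beta n'/4$ conflicts on the sample.

**Fitting descriptions generalize.** A fixed description refers to at most $4DT\le n'/2$ sample points. Conditionally on these, its vote is fixed and the other points are i.i.d. If its conflict set has $\nu$-measure above $\beta$, the Chernoff bound shows that it has at most $\beta n'/4$ sample conflicts with probability at most $e^{-\beta n'/16}$. For large $C_0$, a union bound gives failure probability at most
$$\exp(C_1\Gamma\log C_0-C_0\Gamma/16)\le e^{-2\Gamma}\le\beta e^{-\ell}.\qquad∎$$

### A.2 Proof of Lemma 2

Write $\phi=\phi_K$ and
$$U=|10g-z|-9|g|-\phi\cdot(g-z),\qquad V=\tfrac14\textstyle\sum_ks_k\psi_k^2 .$$
We must bound $U+V$. The triangle inequality gives
$$U\le|g-z|-\phi\cdot(g-z).\tag{4}$$
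Let $j$ be the least index with $h_j=\dots=h_K=0$. Then $\phi=\phi_j$, and $\psi_k=0$ for $k>j$. Level $K$ is correct because $|g|\le1<2s_K$.

**Case 1: some level $k\ge j-1$ is incorrect.** Take the highest incorrect level $k$, so $S=s_k$ and $k<K$. Level $k+1\ge j$ is correct and has $h_{k+1}=0$. Therefore $|g|<4S$ and $s_j\le2S$, and
$$V\le\textstyle\sum_{i\le j}s_i\le4S.$$
By (1), $\phi=-\mathrm{sign}(z)$ whenever $|z|\ge5s_j$. For $j=0$ this uses $|a|\le4\gamma$. Hence $|z|+\phi z\le10s_j\le20S$ for every $z$. By (4), $U\le2|g|+|z|+\phi z\le28S$. Thus $U+V\le32S$.

**Case 2: $j=0$ and all levels are correct.** Here $|g|<4\gamma$, $\phi=\tau((a-z)/\gamma)$ and $V=\gamma\phi^2/2$. Let $g'$ be the point of $[a-\gamma,a+\gamma]$ nearest to $g$. We claim that
$$|g'-z|-\phi\cdot(g'-z)\le\gamma(1-\phi^2).$$
If $|a-z|\ge\gamma$, both sides vanish. Otherwise $g'-z=\gamma t$ with $t\in[\phi-1,\phi+1]$. The convex function $|t|-\phi t$ equals $1-\phi^2$ at both endpoints of this interval, which proves the claim.

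Replacing $g'$ by $g$ costs at most $2|g-g'|$. By (4), $U+V\le\gamma+2(|g-a|-\gamma)_+$.

**Case 3: $j\ge1$ and all levels $k\ge j-1$ are correct.** Negating $g,z,a$ and all $h_k$ leaves the statement unchanged, so assume $h_{j-1}=1$. Correctness gives $s_j/2<g<2s_j$. Put
$$\vartheta=1-\phi=1-\tau(4-z/s_j)\in[0,2].$$

Every correct level $k\le j-2$ has $h_k=1$, because $g>2s_k$. So for $1\le k\le j-1$, we have $\psi_k=0$ unless level $k$ or $k-1$ is incorrect, in which case $s_k\le2S$. These indices contribute at most $4S$ to $V$. Index 0 contributes at most $\gamma/2$. Index $j$ contributes $s_j\vartheta^2/4\le s_j\vartheta/2$.

It now suffices to show $U\le-s_j\vartheta$.

- If $z\le10g$, then $U=\vartheta\cdot(g-z)$. When $\vartheta>0$ we have $z>3s_j$, so $g-z<-s_j$.
- If $z>10g$, then $z>5s_j$ and $\phi=-1$. So $U=(z-19g)+(g-z)=-18g<-9s_j$.

Thus $U+V\le\gamma/2+4S$. ∎

### A.3 Proof of Lemma 3

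Let $X_t=\frac{s_k}{8}\psi(x_t,u_t(x_t))(y_t-u_t(x_t))$. Since $s_k\le2$, we have $|X_t|\le1/2$, so all $W_t$ are positive.

The choice of $u_t$ ensures $G_t(x,u_t(x))(y-u_t(x))\le0$ for all $x$ and all $y\in[0,1]$. Hence $\sum_{k,\psi}w_kW_t(k,\psi)$ is nonincreasing in $t$. It starts below 1, so $W_n(k,\psi)\le1/w_k$.

Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ examples. From $(1+X_t)^{-1}\le1-X_t+2X_t^2$ we get
$$\mathbb E_{t-1}(1+X_t)^{-1}\le\exp(-\mathbb E_{t-1}X_t+2\mathbb E_{t-1}X_t^2).$$
Therefore $W_t(k,\psi)^{-1}\exp\big(\sum_{i\le t}(\mathbb E_{i-1}X_i-2\mathbb E_{i-1}X_i^2)\big)$ is a supermartingale starting at 1. By Markov's inequality and a union bound, with probability at least $1-e^{-\ell}$, its final value is at most $e^\ell/w_k$ for all $k$ and $\psi$. On this event,
$$\sum_{t=1}^n(\mathbb E_{t-1}X_t-2\mathbb E_{t-1}X_t^2)\le2\log(1/w_k)+\ell .$$
The function $u_t$ is determined by the first $t-1$ examples, so
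$$\sum_t\mathbb E_{t-1}X_t=\frac{ns_k}{8}\overline{\mathbb E}[\psi\cdot(P^\star-u)],\qquad \sum_t\mathbb E_{t-1}X_t^2\le\frac{ns_k^2}{64}\overline{\mathbb E}[\psi^2].$$
Dividing by $ns_k/8$ completes the proof. ∎

### A.4 Proof of Lemma 4

**Sample size.** For $\beta=\beta_k$, the parameter $\Gamma$ of Lemma 1 is $O((k+1)^2\Gamma_0)$. The number of pairs used by the lists is therefore
$$O\Big(\sum_{k\le K}(k+1)^22^{3k/2}\,\Gamma_0\gamma/\epsilon\Big)=O(4^K\Gamma_0\gamma/\epsilon)=O(\Gamma_0/(\gamma\epsilon)).$$
Since $|\mathcal T_k|\le|\mathcal A|\prod_{i\le k}|\mathcal H_i|$, we have $\log(1/w_k)=O((k+1)^3\Gamma_0)$. For large enough $C_2$,
$$\sum_{k=0}^K\frac{8(2\log(1/w_k)+\ell)}{ns_k}=O\Big(\frac{\Gamma_0}{n\gamma}\sum_{k\ge0}\frac{(k+1)^3}{2^k}\Big)\le\epsilon .\tag{5}$$

**Good candidates.** Let $g=f-m$. Since $\beta_0+\sum_k\beta_k\le2$, with probability at least $1-2e^{-\ell}$ every list contains a function as in Lemma 1. Let $a,h_0,\dots,h_{K-1}$ be built from these functions, and let $h_K=0$.

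In the absence of a conflict, $H(x,r)=+1$ implies $g(x)>r-\gamma$, and $H(x,r)=-1$ implies $g(x)<r+\gamma$. Since $\gamma\le s_k/2$, level $k$ is correct at $x$ unless there is a conflict at $(x,\frac32s_k)$ or $(x,-\frac32s_k)$. Such $x$ have $\mu$-measure at most $2\beta_k$. Hence
$$\mathbb E_\mu S\le\sum_k2\beta_ks_k\le2\epsilon\sum_{k\ge0}2^{-k/2}\le7\epsilon .$$

Now let $H$ be the function defining $a$, and put $\omega=8\gamma/J\le\epsilon$. Let $\kappa(x)$ be $\omega$ times the number of conflicts among $(x,r_1),\dots,(x,r_J)$, so that $\mathbb E_\mu\kappa\le8\gamma\beta_0=4\epsilon$. We have
$$a(x)=-4\gamma+\omega\,|\{i:H(x,r_i)=+1\}|.$$
If $|g(x)|\le4\gamma$, at least $(g(x)+3\gamma)/\omega-1/2$ midpoints satisfy $r_i\le g(x)-\gamma$. Thus $a\ge g-\gamma-\omega/2-\kappa$ at such $x$. By symmetry, $(|g-a|-\gamma)_+\le\epsilon/2+\kappa$ there.

The last two terms of Lemma 2 therefore have expectation at most $9\epsilon+224\epsilon=233\epsilon$.

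**Contraction.** Apply Lemma 2 at each $x$ with $z=u_t(x)-m(x)$, so that $g-z=f-u$. By convexity,
$$10\|f-m^+\|\le\overline{\mathbb E}|10g-z|\le9\|f-m\|+\overline{\mathbb E}[\phi_K\cdot(f-u)]-\sum_k\frac{s_k}{4}\overline{\mathbb E}[\psi_k^2]+\gamma+233\epsilon .$$
Since $|\phi_K|\le1$ and $\phi_K=\sum_k\psi_k$,
$$\phi_K\cdot(f-u)\le|f-P^\star|+\sum_k\psi_k\cdot(P^\star-u).$$
On the event of Lemma 3 the quadratic terms cancel, and (5) bounds the remaining terms by $\epsilon$. Dividing by 10 proves the lemma. ∎

### A.5 Proof of Corollary 1

Let $S_1,\dots,S_M$ be the cover and $\bar\gamma=\rho/(4L_\lambda)$. For finite $\Theta$, take the similarity functions themselves and $\bar\gamma=0$. Since $\sigma$ is $1/4$-Lipschitz, each $f\in\mathcal F$ is uniformly within $\bar\gamma$ of some $\sigma(\alpha S_j-c)$.

Suppose $n$ points are $\gamma$-shattered with $\gamma>\bar\gamma$. Their witnesses lie in $(0,1)$, and the vectors $(\alpha S_j(x_i)-c-\sigma^{-1}(r_i))_{i\le n}$ realize all $2^n$ strict sign patterns. For fixed $j$, these patterns correspond to cells of an arrangement of $n$ lines in the $(\alpha,c)$-plane. Hence $2^n\le M(n+1)^2$, so $n=O(\log 2M)$.

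Apply (3) with $\gamma=\bar\gamma+N^{-1/2}$. If this exceeds 1, the claim is trivial. ∎

### A.6 Proof of Theorem 2

The upper bound follows from (3) with $\delta=1/N$.

For the lower bound, suppose $\mathrm{fat}_\gamma(\mathcal F)=\infty$. Let $\mu$ be uniform on $M$ points that are $\gamma$-shattered with witnesses $r_i$. Let $P^\star\in\mathcal F$ realize a uniformly random pattern $\xi\in\{\pm1\}^M$, and use Bernoulli labels. Put $t_i=\tau((\hat P(x_i)-r_i)/\gamma)$. Since $\tau$ is 1-Lipschitz,
$$|\hat P(x_i)-P^\star(x_i)|\ge\gamma|t_i-\xi_i|=\gamma(1-\xi_it_i).$$
The training pairs and the estimator's randomness are independent of $\xi$. Given them, the vector $t$ takes at most $2^N$ values, one for each labeling. The sub-Gaussian maximal inequality gives $\mathbb E\langle\xi,t\rangle\le\sqrt{2MN\log2}$. Letting $M\to\infty$ shows $\mathcal R_N(\mathcal F)\ge\gamma$ for every $N$. ∎

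### A.7 Proof of Theorem 3

We first show how to realize a family by embeddings.

**Lemma 5.** *Let $\mathcal G$ be a family of functions from a countably infinite set $\mathcal I$ to $[\frac12-b,\frac12+b]$, where $b\le1/5$ and $b^2\le\gamma/7$. There is an embedding family $\mathcal F$ with $d=2$, $\lambda=1$ and $c=0$ that equals $\mathcal G$ on a set of pairs indexed by $\mathcal I$ and has $\mathrm{fat}_\gamma(\mathcal F)=\mathrm{fat}_\gamma(\mathcal G)$.*

*Proof.* Write $\mathcal Q=\{q_\circ\}\cup\{q_i:i\in\mathcal I\}$. For $G\in\mathcal G$, let $t_i=\sigma^{-1}(G(i))$, so $|t_i|\le4b/(1-4b^2)\le5b\le1$. Set $v_G(q_\circ)=(1,0)$ and $v_G(q_i)=(t_i,\sqrt{1-t_i^2})$.

The pairs $(q_\circ,q_i)$ and $(q_i,q_\circ)$ both have probability $G(i)$, so a shattered set contains at most one of them. On every other pair the similarity lies in $[1-50b^2,1]$. The probability there varies by at most $12.5b^2<2\gamma$, so that pair belongs to no shattered set. ∎

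**Part (a).** We add unlearnable perturbations to a sparse construction of the kind used by Massart and Nédélec (2006). Put $\eta=300\gamma$, $\gamma'=\gamma-\epsilon/2$ and $M=\lceil64\gamma/\epsilon\rceil\le65\gamma/\epsilon$. Let $\mathcal I=[D]\times[M]\times\mathbb N$. For $\iota\in[M]^D$ and $\xi\in\{\pm1\}^{\mathcal I}$, define
$$G_{\iota,\xi}(j,i,l)=\begin{cases}\frac12+\eta&i=\iota_j,\\ \frac12+\gamma'\xi(j,i,l)&i\ne\iota_j.\end{cases}$$
Since $\gamma'<\gamma$, a shattered point receives the sign $+1$ exactly when $i=\iota_j$. Two points with the same $j$ therefore cannot be shattered, so the dimension at scale $\gamma$ is at most $D$. Lemma 5 applies with $b=\eta$.

Suppose an estimator meets the stated guarantee. Let $\mu$ be uniform on $[D]\times[M]\times[L]$, and use Bernoulli labels. Let $z_{j,i}$ be the average of $\hat P(j,i,l)-\frac12$ over $l\le L$, and let $\hat\iota_j$ maximize $z_{j,i}$ over $i$. Below, $o(1)$ refers to $L\to\infty$ with all other parameters fixed.

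Fix $\iota$ and draw $\xi$ uniformly. Given the data, the signs at unobserved points are independent and uniform, and $\mathbb E_\xi|z-\gamma'\xi|=\max\{\gamma',|z|\}$. By the Hoeffding and Jensen inequalities, with probability $1-o(1)$,
$$\|\hat P-P^\star\|\ge\frac1{DM}\sum_{j=1}^D\Big(|\eta-z_{j,\iota_j}|+\sum_{i\ne\iota_j}\max\{\gamma',|z_{j,i}|\}\Big)-o(1).$$
The $j$-th summand is at least $(M-2)\gamma'+\eta\mathbf 1_{\{\hat\iota_j\ne\iota_j\}}$, because $z_{j,\hat\iota_j}\ge z_{j,\iota_j}$. If at least $D/2$ coordinates of $\hat\iota$ are wrong, the error is thus at least $\gamma'+(\eta/2-2\gamma)/M-o(1)$. This exceeds $\gamma+\epsilon$ for large $L$.

Let $Q_\iota$ be the law of an example with marginal $\mu$ whose label has mean $\frac12+\eta\mathbf 1_{\{i=\iota_j\}}$. Repeated pairs occur with probability $o(1)$, so the law of the data is within $o(1)$ of $Q_\iota^N$ in total variation. Fix a large $L$. Then, for every $\iota$, under $Q_\iota^N$ more than $D/2$ coordinates of $\hat\iota$ are right with probability at least $1-2\delta\ge3/4$.

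For uniform $\iota$, a fixed guess succeeds in this sense with probability at most $(4/M)^{D/2}$. Comparison with fair-coin labels bounds the mutual information between $\iota$ and the data by $4N\eta^2/M$. Fano's inequality gives
$$\frac34\le\frac{4N\eta^2/M+\log2}{(D/2)\log(M/4)}.$$
Since $M\ge64$, it follows that $N\ge MD\log(M/4)/(32\eta^2)$.

For $\iota\equiv1$ and $\iota\equiv2$, the success events are disjoint, and the KL divergence between the two data laws is at most $9N\eta^2/M$. The Bretagnolle–Huber inequality gives $4\delta\ge\frac12\exp(-9N\eta^2/M)$, so $N\ge M\log(1/(8\delta))/(9\eta^2)$. Since $M/\eta^2=\Omega(1/(\gamma\epsilon))$, the two bounds together prove (a).

**Part (b).** We adapt the birthday argument of Chan et al. (2014) and Bousquet et al. (2019). Choose $t\in(0,1/2)$ with $2/(1+2t)>A$. A constant embedding with two offsets gives the two constant functions $\frac12\pm t$.

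Let $\mu$ be uniform on $L$ pairs, use Bernoulli labels, and draw a uniform sign $\xi$. Independently for each pair, let $P^\star(x)=\frac12-\frac\xi2$ with probability $\varrho=2t/(1+2t)$, and $P^\star(x)=\frac12+\xi t$ otherwise. Given $\xi$, each value has mean $1/2$. Moreover $\mathbb E\,\mathrm{OPT}\le\varrho(t+\frac12)=t$.

With probability $1-o(1)$, the training pairs and an independent test pair are all distinct. The labels are then fair coins, independent of the value of $P^\star$ at the test pair. That value is symmetric about $1/2$, so every estimator has expected error at least
$$(1-o(1))\big((1-\varrho)t+\varrho/2\big)=(1-o(1))\frac{2t}{1+2t}.$$
Take $L$ large and $c_A=\frac t2\big(\frac2{1+2t}-A\big)$. Averaging over $P^\star$ yields the required instance. ∎

### A.8 Proof of Theorem 4

The example is in the spirit of the overfitting constructions of Birgé and Massart (1993). On $\mathcal I=\mathbb N$, let $\mathcal G$ consist of the constant $1/2$ and all functions
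$$G_\xi(i)=\tfrac12+\tfrac{\sqrt\gamma}{4}+\tfrac\gamma2\xi_i,\qquad \xi\in\{\pm1\}^{\mathbb N}.$$
The values of the $G_\xi$ exceed $1/2$ and differ by at most $\gamma$. So a shattered point receives the sign $-1$ exactly from the constant function, and $\mathrm{fat}_\gamma(\mathcal G)\le1$. Lemma 5 applies with $b=3\sqrt\gamma/8$.

Let $P^\star$ correspond to the constant function, let $\mu$ be uniform on $10N^2$ of the pairs indexed by $\mathcal I$, and use Bernoulli labels. With probability at least $1/2-1/20$, the training pairs are distinct and the number $n_1$ of ones is at least $N/2$.

On this event, choose $\xi_i=2y-1$ at each observed point $i$ with label $y$. The likelihood ratio of $G_\xi$ to the constant function is
$$(1+\gamma+\sqrt\gamma/2)^{n_1}(1+\gamma-\sqrt\gamma/2)^{N-n_1}\ge\big((1+\gamma)^2-\gamma/4\big)^{N/2}>1 .$$
The empirical BCE loss is the normalized negative log-likelihood. It takes finitely many values on $\mathcal G$, so minimizers exist, and every minimizer is some $G_\xi$. Each $G_\xi$ has error at least $\sqrt\gamma/4-\gamma/2\ge\sqrt\gamma/8$. ∎
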